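# Replication separates signal clustering from correlated noise: FDR control and oracle power for generic hidden Markov chains without conditional independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) gain power in replicability analysis by reading runs of small $p$-values as runs of signals. This relies on the $p$-values being independent given the hidden states, which linkage disequilibrium contradicts. We keep the Markov chain of states and let the noise in each of $n\ge2$ studies be an unknown stationary process, independent of the chain and of the other studies. We prove that the joint law of states and $p$-values is identifiable for every transition matrix outside an explicit null set and every noise whose conditional laws are linearly independent. Each study sees only its own coordinate of the state, and no additivity, Gaussianity or decay of dependence is assumed. Under summable mixing, the chain can be estimated from $m$ features at rate $m^{-1/2}$.

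Given a known bound, however slow, on the convergence of empirical frequencies, we construct a procedure that controls the false discovery rate (FDR) in finite samples. At the identified models it asymptotically attains the power of the oracle that knows the noise law, for all but at most one FDR level below the null proportion. If the studies share an unobserved dependence landscape, the results on the chain and on FDR control persist, with a weaker power benchmark. With one study, FDR control and oracle power are incompatible.

**Keywords:** Composite null hypotheses, false discovery rate, hidden Markov model, identifiability, linkage disequilibrium, replicability.

## 1 Introduction

Replicability analysis looks for features that carry a signal in each of several studies. Its null hypothesis is composite, since the signal may be absent from any one of them. Empirical Bayes methods handle this by estimating how often each configuration occurs (Heller and Yekutieli, 2014; Bogomolov and Heller, 2023).

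When features are ordered, as in genome-wide association studies, signals cluster and neighbours are informative. Sun and Cai (2009) exploited this through an HMM, and Abraham et al. (2022) gave a nonparametric theory. Wang and Zhu (2019) treated two studies parametrically. Lyu, Zhang and Cao (2024) proposed CoHiM, which fits a four-state HMM with monotone non-null densities and ranks features by the posterior probability of non-replication, called rLIS. They establish consistency and asymptotic FDR control, and leave richer dependence as an open direction.

These HMM methods place all the dependence in the hidden states. Linkage disequilibrium (LD), their motivating example, also correlates the test statistics of null variants. A run of small $p$-values may thus be a cluster of signals or a single excursion of the noise, and the HMM attributes the clustering to signals by assumption. Standard nonparametric identifiability theory rests on the same assumption (Allman et al., 2009; Gassiat et al., 2016; Alexandrovich et al., 2016), also when there are several observers (Tune et al., 2013). Hu and Shum (2012) relax it, but require states and observations to be jointly Markov.

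Testing methods for correlated noise commonly use a Gaussian model (Tang and Zhang, 2007; Karmakar et al., 2022), or protect against dependence without aiming at the oracle (Benjamini and Yekutieli, 2001; Nguyen and Fithian, 2025). Closest to our identification result is the theorem of Gassiat et al. (2022), which extends Kotlarski (1967). Under tail and dependence conditions, it recovers a two-block signal from additive noise with independent blocks of unknown law. Additivity is essential to that argument, and it is unavailable when the non-null $p$-value laws are unspecified. The principle that dependence between latent variables can restore identifiability is also developed by Gu (2022), for conditionally independent measurements.

In this paper we show that a replicated design generically makes conditional independence unnecessary. The states of different studies are coupled while their noises are not, so one study can be used to measure the noise of another. Our contributions are as follows.

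1. For a generic chain and linearly independent conditional laws, the $p$-values determine their joint law with the states (Theorem 3.1). Triples of $p$-values at bounded distances already determine the chain.
2. If in addition the mixing coefficients are summable, the chain is estimable at the parametric rate (Theorem 3.2).
3. Given a bound on the speed of ergodic averaging, one procedure controls the FDR in finite samples for all chains. It has asymptotic oracle power at the models of item 1, for all but at most one level below the null proportion (Theorem 3.3).
4. No such procedure exists for one study, and some exceptional chains must be excluded for any number of studies (Theorem 3.4).

Table 1 compares the settings. Our results concern what is statistically possible, and we do not claim that the procedure is computationally scalable.

**Table 1.** Multiple testing with Markov hidden states.

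| Method | Studies | Noise given the states | Non-null laws | FDR guarantee |
|---|---|---|---|---|
| Sun and Cai (2009) | 1 | independent | parametric | asymptotic |
| Abraham et al. (2022) | 1 | independent | nonparametric | asymptotic |
| CoHiM | $\ge2$ | independent | monotone densities | asymptotic |
| This paper | $\ge2$ | unknown, stationary | nonparametric | finite-sample, given (2.2) |

## 2 Methodology

### 2.1 Problem setup

Fix known integers $n\ge2$ and $K\ge2$. Feature $j$ has a level $\theta_{ij}\in[K]=\{0,\dots,K-1\}$ in study $i$, and level $0$ means no association. The usual model has $K=2$. Larger $K$ lets effect sizes be dependent across studies.

The states $s_j=(\theta_{1j},\dots,\theta_{nj})$, $j\in\mathbb Z$, form a stationary Markov chain on $\mathcal S=[K]^n$, with transition matrix $A$ and stationary law $\pi$. We observe $m$ consecutive features and test
$$H_{0j}:s_j\in\mathcal S_0,\qquad \mathcal S_0=\{\sigma\in\mathcal S:\sigma_i=0\text{ for some }i\}.$$
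Theorem 3.3 holds equally for any $\mathcal S_0$ defined by the pattern of zeros, such as a partial conjunction null.

Let $W_{ij}(a)$ be the $p$-value that feature $j$ would have in study $i$ at level $a$. The data are
$$y_{ij}=W_{ij}(\theta_{ij}).$$
The noise $W=(W_1,\dots,W_n)$ is stationary in $j$ and independent of the chain. The law of $W_{ij}(a)$ is $\nu_{ia}$, and $\nu_{i0}$ is uniform. A model $\phi$ consists of $\pi$, $A$ and the law of $W$. We use two classes.

- In $\mathcal M$, the processes $W_1,\dots,W_n$ are mutually independent.
- In the larger class $\mathcal M^+$, we ask only that each single variable $W_{kj}(a)$ be independent of $(W_i)_{i\ne k}$.

The class $\mathcal M^+$ contains studies that are independent given an unobserved stationary environment, provided that the environment is independent of the chain and does not change the one-site laws. An example is Gaussian noise whose correlation matrix varies along the genome and is common to all studies. The HMM of Lyu et al. (2024) is the case of $\mathcal M$ with $K=2$ and $W_{ij}$ independent over $j$.

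For a finite $S\subset\mathbb Z$ and a bounded function $F$ of $y_{i,S}$, put
$$\bar F(a)=\mathbb E\,F\big((W_{ij}(a_j))_{j\in S}\big),\qquad a\in[K]^S.$$
If $G$ is a function of $y_{k,T}$ with $k\ne i$, conditioning on the chain gives
$$\mathbb E\{F(y_{i,S})G(y_{k,T})\}=\mathbb E\{\bar F(\theta_{i,S})\bar G(\theta_{k,T})\}.\tag{2.1}$$
This holds for all $T$ in $\mathcal M$, and for singletons $T$ in $\mathcal M^+$.

We call the noise *complete* if, for all $i$ and $S$, the $K^{|S|}$ laws of $(W_{ij}(a_j))_{j\in S}$ are linearly independent. Equivalently, every function on $[K]^S$ is of the form $\bar F$.

**Lemma 2.1.** *The noise is complete if each study satisfies one of the following.*

1. *The $W_{ij}$ are independent over $j$, and $\nu_{i0},\dots,\nu_{i,K-1}$ are linearly independent.*
2. *$W_{ij}(a)=1-\Phi(\mu_{ia}+\varepsilon_{ij})$, with distinct $\mu_{ia}$ and any process $\varepsilon_i$.*
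3. *$W_{ij}(a)=2\Phi(-|\mu_{ia}+\varepsilon_{ij}|)$, with distinct $|\mu_{ia}|$ and a Gaussian process $\varepsilon_i$ with nonsingular covariance matrices.*
4. *$K=2$ and $W_{ij}(1)\le W_{ij}(0)$, and on each finite set of sites the inequalities are all strict with positive probability.*

### 2.2 Estimation and testing procedure

We identify a $p$-value with its binary expansion and allow all digit sequences as values. This only enlarges the classes. A *cylinder* function or event depends on finitely many digits of finitely many $p$-values. With the weak topology on the law of $W$, both classes are compact, because their defining conditions are closed. The joint probability of a cylinder event and finitely many states is continuous in $\phi$.

**Estimation.** List the cylinder events at nonnegative sites as $E_1,E_2,\dots$, with repetitions allowed, so that $E_\kappa$ involves only the sites $0,\dots,\kappa-1$. Let $\widehat P(E_\kappa)$ be the frequency of $E_\kappa$ among the $m-\kappa+1$ observed blocks of length $\kappa$, and set it to zero for $\kappa>m$. Define
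$$\widehat\phi\in\arg\min_{\phi\in\mathcal M^+}\sum_{\kappa\ge1}2^{-\kappa}\,\big|P_\phi(E_\kappa)-\widehat P(E_\kappa)\big|.$$

**Testing.** Let $X_j\in\mathcal X_L$ record the first $L$ digits of all $p$-values at the sites $j-L,\dots,j+L$. Write
$$P_\phi(x)=\mathbb P_\phi(X_0=x),\qquad P^0_\phi(x)=\mathbb P_\phi(X_0=x,\ s_0\in\mathcal S_0).$$
Let $\widehat P$ and $\widehat P^0$ be the corresponding frequencies over $J=\{L+1,\dots,m-L\}$. Only $\widehat P$ is observed. We abbreviate $\sum_x\psi(x)P(x)$ to $P(\psi)$.

The user supplies positive numbers $\delta(m,L)$ that tend to $0$ as $m\to\infty$ for each fixed $L$. The requirement on the true model $\phi^*$ is
$$\mathbb E\Delta\le\delta(m,L),\qquad \Delta=\|\widehat P-P_{\phi^*}\|_1+\|\widehat P^0-P^0_{\phi^*}\|_1.\tag{2.2}$$
Such numbers exist for every ergodic model. If the strong mixing coefficients of $(s_j,y_j)$ are at most $\alpha(h)\to0$, summing covariances shows that one may take
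$$\delta(m,L)=2|\mathcal X_L|\Big\{\frac{L+1+2\sum_{h=1}^m\alpha(h)}{m-2L}\Big\}^{1/2}.$$
The single choice $\alpha(h)=1/\log(h+1)$ gives (2.2) for all large $m$ in every model whose mixing coefficients are $o(1/\log h)$.

Choose $L=L_m<m/2$ tending to infinity so slowly that $\delta(m,L)\to0$ and $|\mathcal X_L|/m\to0$. Put $\eta=\delta(m,L)^{1/2}$.

**Algorithm 1.** The input is the data, a level $q$, and a class $\mathfrak M\in\{\mathcal M,\mathcal M^+\}$.

1. Form $\mathcal D=\{\phi\in\mathfrak M:\|P_\phi-\widehat P\|_1\le\eta\}$ and the counts $m_x=|J|\widehat P(x)$.
2. Call $\psi:\mathcal X_L\to[0,1]$ *admissible* if every $m_x\psi(x)$ is an integer and
$$P^0_\phi(\psi)+\eta\le(q-\eta)\widehat P(\psi)\quad\text{for all }\phi\in\mathcal D.$$
3. If $\mathcal D$ is empty or no $\psi$ is admissible, reject nothing. Otherwise take an admissible $\psi$ maximizing $\widehat P(\psi)$.
4. For each $x$, reject $m_x\psi(x)$ of the features $j\in J$ with $X_j=x$, chosen uniformly at random.

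Taking the worst case over a confidence set is the device of Berger and Boos (1994). The main task is to show that it costs no power asymptotically.

## 3 Theory

### 3.1 Notations and conditions

Put $N=K^n$, $d=N-1$ and $p_i=\mathbb P(\theta_{ij}\ne0)$. Functions on $\mathcal S$ are column vectors. Let $H_i$ be the $(K-1)$-dimensional space of functions of $\sigma_i$ with $\pi$-mean zero. Spaces and linear maps are complexified when needed.

When $A$ has simple eigenvalues, write $A=Q\,\mathrm{diag}(\lambda_0,\dots,\lambda_d)Q^{-1}$, where $\lambda_0=1$ and column $0$ of $Q$ is $\mathbf 1$. Row $0$ of $Q^{-1}$ is then $\pi$. For $\pi x=0$, define a row vector $u(x)$, a column vector $v(x)$ and a $d\times d$ matrix $B(x)$ by
$$Q^{-1}\mathrm{diag}(x)Q=\begin{pmatrix}0&u(x)\\ v(x)&B(x)\end{pmatrix}.$$
The map $v$ is a bijection from the mean-zero functions onto $\mathbb C^d$. For mean-zero $x$ and $w$,
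$$B(x)v(w)=v\big(xw-\pi(xw)\big).\tag{3.1}$$

Next let $\mathcal I=\{N^2-N,\dots,N^2-2\}$, a set of $d$ consecutive integers. Let $\mathcal C$ be the affine space of families $C=(C_i,C_{ih})_{i\le n,\,h\in\mathcal I}$ of real linear maps with these properties:

- $C_i$ acts on functions on $[K]$, with $C_i1=1$ and $(C_ix)(0)=x(0)$.
- $C_{ih}$ acts on functions on $[K]^2$, and agrees with $C_i$ on functions of either argument alone.

For a stationary chain $(\pi',A')$ with expectation $\mathbb E'$, let $\Psi(\pi',A',C)$ be the collection of bilinear forms
$$(z,w)\mapsto\mathbb E'\{(C_{ih}z)(\theta_{i0},\theta_{ih})\,(C_kw)(\theta_{kl})\},\qquad i\ne k,\quad h\in\mathcal I,\quad 0\le l\le h.$$
We omit $\pi'$ when $A'$ is positive. Our conditions involve only $A$.

**(C1)** The entries of $A$ are positive. Its eigenvalues are nonzero, and the ratios $\lambda_r/\lambda_t$, $0\le r\ne t\le d$, are distinct. Also $p_i+p_k\ne1$ for all $i,k$, including $i=k$.

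**(C2)** On each $H_i$, any $K-1$ of the forms $u_1,\dots,u_d$ are linearly independent, and so are any $K-1$ of $v_1,\dots,v_d$. No form $B_{rt}$ with $r\ne t$ vanishes identically on $H_i$.

**(C3)** For $i\ne k$ and $a,b\in[K]$, the submatrix of $A$ with rows $\{\sigma_i=a\}$ and columns $\{\sigma_k=b\}$ is nonsingular. For all $i$, $a$ and $1\le h\le d$, the matrix $\mathbb P(\theta_{ih}=b\mid s_0=\sigma)$, with rows $\{\sigma_i=a\}$ and columns $b\in[K]$, has rank $K$.

**(C4)** The derivative of $\Psi$ at $(A,\mathrm{id})$ is injective.

Condition (C1) implies that the eigenvalues are simple. Condition (C2) says that each study sees every mode of the chain and every interaction of two modes. Condition (C3) says that the other studies help to predict a study's later levels. Condition (C4) is used only for the estimation rate.

**Proposition 3.1.** *The positive transition matrices violating any of (C1)–(C4) lie in a proper algebraic subset. In particular, they have Lebesgue measure zero.*

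Chains in which one study evolves autonomously are exceptional. These include product chains and, for $n\ge3$, the pairwise Markov chains of Lyu et al. (2024).

### 3.2 Identifiability and estimation

**Theorem 3.1.** *Let $\phi^*\in\mathcal M^+$ have complete noise and satisfy (C1) and (C2). Let $\phi'\in\mathcal M^+$ be any model giving the same law to the $p$-values. After the nonzero levels of each study in $\phi'$ are suitably permuted, the following hold.*

*(a) The two models have the same $\pi$, $A$ and $\nu_{ia}$. For this it suffices that they agree on triples of $p$-values, two from one study and one from another, within $N^2$ consecutive features.*

*(b) They give the same joint law to $s_0$, $(y_{i0})_{i\le n}$ and $(y_{1j})_{j\ge1}$.*

*(c) If both models lie in $\mathcal M$ and (C3) holds, they give the same law to the whole process $(s_j,y_j)_{j\in\mathbb Z}$.*

Neither completeness nor (C1)–(C3) is assumed of $\phi'$, and neither noise needs to be ergodic.

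**Theorem 3.2.** *Let $\phi^*\in\mathcal M^+$ have complete noise and satisfy (C1), (C2) and (C4). Suppose that the observed sequence has summable strong mixing coefficients. Then, up to permutations of the nonzero levels,*
$$\|\widehat A-A\|=O_P(m^{-1/2}),\qquad \int f\,d\widehat\nu_{ia}-\int f\,d\nu_{ia}=O_P(m^{-1/2})$$
*for every cylinder function $f$ of one $p$-value.*

### 3.3 Oracle power

Let $R$ and $V$ count rejections and false rejections, so that $\mathrm{FDR}=\mathbb E\{V/(R\vee1)\}$. For a $\sigma$-field $\mathcal G$ of observations, put $T_{\mathcal G}=\mathbb P(s_0\in\mathcal S_0\mid\mathcal G)$ and
$$\Pi(q;\mathcal G)=\sup\big\{\mathbb E[\psi(1-T_{\mathcal G})]:\ 0\le\psi\le1,\ \psi\text{ is }\mathcal G\text{-measurable},\ \mathbb E[\psi(T_{\mathcal G}-q)]\le0\big\}.$$
Let $\mathcal G_{\rm all}$ be generated by all $p$-values, and $\mathcal G_+$ by those in Theorem 3.1(b). The following is a form of the optimality principle of Sun and Cai (2009).

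**Proposition 3.2.** *Every procedure with $\mathbb EV\le q\,\mathbb ER$, even one that knows $\phi^*$, satisfies $\mathbb E(R-V)\le m\,\Pi(q;\mathcal G_{\rm all})$. This includes the oracle rLIS step-up procedure.*

*Proof.* Let $D_j(y_1,\dots,y_m)$ be the probability of rejecting $H_{0j}$, and put $\psi=m^{-1}\sum_jD_j(y_{1-j},\dots,y_{m-j})$. By stationarity, $\mathbb E\psi=\mathbb ER/m$ and $\mathbb E(\psi T_{\mathcal G_{\rm all}})=\mathbb EV/m$. This gives the bound. The oracle rejects a set whose posterior null probabilities sum to at most $qR$, so it has $\mathbb EV\le q\,\mathbb ER$. ∎

### 3.4 FDR control and power

**Theorem 3.3.** *Let $(\mathfrak M,\mathcal G)$ be $(\mathcal M,\mathcal G_{\rm all})$ or $(\mathcal M^+,\mathcal G_+)$, and let $\phi^*\in\mathfrak M$.*

*(a) Algorithm 1 has $\mathrm{FDR}\le q$ for every $m$ at which (2.2) holds.*

*(b) Suppose that (2.2) holds for all large $m$, the noise is complete, and (C1)–(C3) hold. If $q<\mathbb P(s_0\in\mathcal S_0)$ and $q\ne\operatorname{ess\,inf}T_{\mathcal G}$, then*
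$$\liminf_{m\to\infty}\ \mathbb E(R-V)/m\ \ge\ \Pi(q;\mathcal G).$$

In $\mathcal M$, ignorance of the noise law therefore costs no power to first order. In $\mathcal M^+$, the procedure matches an oracle that uses all studies at the tested feature and one study at all later features.

### 3.5 The need for coupled studies

Here $K=2$, and we also allow $n=1$.

**Theorem 3.4.** *Take any positive two-state transition matrix, with stationary non-null probability $p$. There are $\phi,\phi'\in\mathcal M$, both geometrically mixing and with complete noise, with the following properties.*

*(a) Under $\phi$, the studies are independent ordinary HMMs with this transition matrix and a non-increasing non-null density.*

*(b) The models give the same law to the $p$-values, and for every $m$ every procedure satisfies*
$$\mathrm{FDR}_\phi+\mathrm{FDR}_{\phi'}\ge(1-p)\,\mathbb P(R>0).$$

*(c) Under $\phi$, $\Pi(q;\mathcal G_{\rm all})\to p^n$ as the switching probabilities tend to zero with $p$ and $q$ fixed.*

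For a persistent chain the oracle thus finds almost all replicable features. Yet a procedure valid under both models makes any discovery with probability at most $2q/(1-p)$. Conversely, a procedure that is valid under the HMM $\phi$ and makes discoveries with probability tending to one has FDR at least $1-p-q-o(1)$ under $\phi'$.

## 4 Concluding remarks

In a single study, the gain from borrowing strength between neighbours can rest entirely on an untestable assumption about the noise. With two generically coupled studies and complete noise, the information that this assumption supplied can be learned from the $p$-values.

Several restrictions remain. The noise must be independent of the states, and overlapping samples are not covered. The power guarantee is pointwise in the model, and the required $m$ may be very large. We have not studied numerical performance. It is open whether an efficient algorithm attains Theorem 3.3, and what the best attainable power is in $\mathcal M^+$.

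## A Proof of main results

We use three lemmas, proved in Appendix B.

**Lemma A.1.** *Consider more than $\dim H$ linear forms $\ell_r$ on a nonzero space $H$, any $\dim H$ of which are independent. If a linear map $M:H\to H$ satisfies $\ell_r\circ M=c_r\ell_r$ for all $r$, then all $c_r$ are equal.*

**Lemma A.2.** *Assume (C1) and (C2), and fix $k$. If $\pi\,\mathrm{diag}(w)A^l\xi=0$ for all functions $w$ of $\sigma_k$ and all $0\le l<d$, then $\xi=0$.*

**Lemma A.3.** *Assume (C1) and (C3). Let $i\ne k$, and let $S=\{j_1<\dots<j_e\}$, $e\ge2$, have consecutive gaps at most $d$. Suppose that a function $z$ on $[K]^S$ satisfies*
$$\mathbb E\Big[z(\theta_{i,S})\prod_{t=1}^{e-2}1\{\theta_{k,j_t+1}=b_t\}\ \Big|\ s_{j_1}=\sigma\Big]=0\tag{A.1}$$
*for all $\sigma,b_1,\dots,b_{e-2}$. Then $z=0$.*

### A.1 Third-order moments determine the chain

**Proposition A.1.** *Let $A$ satisfy (C1) and (C2), and suppose $\Psi(\pi',A',C)=\Psi(\pi,A,\mathrm{id})$. Then there are permutations $\tau_i$ of $[K]$ fixing $0$ such that, with $\tau=(\tau_1,\dots,\tau_n)$,*
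$$\pi'(\tau\sigma)=\pi(\sigma),\qquad A'(\tau\sigma,\tau\sigma')=A(\sigma,\sigma'),$$
$$(C_ix)(\tau_ia)=x(a),\qquad C_{ih}=C_i\otimes C_i.$$

The idea is to hold two sites of one study fixed and slide a site of another study between them. The unknown dependence between the fixed sites does not change during the slide, so it can be separated from the dynamics of the chain.

*Proof.* **Step 1. The spectrum.** The first moments show that $C_i$ maps $H_i$ into the space $H_i'$ of functions of $\sigma_i$ with $\pi'$-mean zero. For $x\in H_i$, $w\in H_k$, $i\ne k$ and $0\le l<2d$, the second moments give
$$\sum_{r=1}^du_r(x)v_r(w)\lambda_r^l=\pi'\,\mathrm{diag}(C_ix)A'^{\,l}C_kw.\tag{A.2}$$

We argue as in Prony's method. Let $\chi$ be the characteristic polynomial of $A'$ on the $d$-dimensional invariant space $\{\xi:\pi'\xi=0\}$. By the Cayley–Hamilton theorem,
$$\sum_ru_r(x)v_r(w)\chi(\lambda_r)\lambda_r^l=0,\qquad 0\le l<d.$$
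By (C2), we can choose $x,w$ with every $u_r(x)v_r(w)\ne0$. The Vandermonde matrix is invertible, so $\chi(\lambda_r)=0$ for all $r\ge1$. Hence $A'$ has the simple eigenvalues $\lambda_0,\dots,\lambda_d$.

Define $Q',u',v',B'$ from $A'$ as in Section 3.1. For $x\in H_i$, abbreviate $u'(C_ix)$ to $u'(x)$, and likewise for $v'$ and $B'$. Equation (A.2) now gives $u_r(x)v_r(w)=u_r'(x)v_r'(w)$ for all $x,w$. Since $u_r$ and $v_r$ are nonzero on each $H_i$, there are invertible diagonal matrices $U_i,V_i$ with
$$u'(x)=u(x)U_i,\quad v'(x)=V_iv(x)\quad(x\in H_i),\qquad U_iV_k=I\quad(i\ne k).\tag{A.3}$$
In particular, $C_i:H_i\to H_i'$ is injective, hence bijective.

**Step 2. Sliding the third site.** Fix $i\ne k$ and $h\in\mathcal I$. For $z\in H_i\otimes H_i$, there is a unique decomposition
$$C_{ih}z=(C_i\otimes C_i)(\Gamma_hz+x_1\otimes1+1\otimes x_2)+\text{constant},\tag{A.4}$$
where $x_1,x_2\in H_i$ and $\Gamma_h$ is a linear map of $H_i\otimes H_i$. For $w\in H_k$, put $B^\circ(w)=U_iB'(w)V_i$. By (A.3), equality of the third moments reads
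$$\begin{aligned}\sum_{r,t=1}^d(u_r\otimes v_t)(z)B_{rt}(w)\lambda_r^l\lambda_t^{h-l}={}&\sum_{r,t=1}^d(u_r\otimes v_t)(\Gamma_hz)B^\circ_{rt}(w)\lambda_r^l\lambda_t^{h-l}\\&+\sum_{r=1}^du_r(x_1)v_r(w)\lambda_r^l+\sum_{t=1}^du_t(w)v_t(x_2)\lambda_t^{h-l}.\end{aligned}$$
The constant in (A.4) contributes nothing, because $C_kw$ is centred.

As functions of $l$, both sides are combinations of powers of $1$ and of the ratios $\lambda_r/\lambda_t$, $0\le r\ne t\le d$. These $N^2-N+1$ numbers are distinct, and $l$ takes at least that many consecutive values. We may therefore compare coefficients. Those of $\lambda_r^l$ and $\lambda_t^{-l}$ give $x_1=x_2=0$. The others give
$$(u_r\otimes v_t)(z)B_{rt}(w)=(u_r\otimes v_t)(\Gamma_hz)B^\circ_{rt}(w),\qquad r\ne t,\tag{A.5}$$
$$\sum_{r=1}^d\lambda_r^h\big\{(u_r\otimes v_r)(z)B_{rr}(w)-(u_r\otimes v_r)(\Gamma_hz)B^\circ_{rr}(w)\big\}=0.\tag{A.6}$$

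Choose $w$ with all off-diagonal $B_{rt}(w)\ne0$. By (A.5), also $B^\circ_{rt}(w)\ne0$, and
$$(u_r\otimes v_t)\circ\Gamma_h=c_{rt}\,u_r\otimes v_t,\qquad c_{rt}=B_{rt}(w)/B^\circ_{rt}(w).$$
Fix $r$ and take $x\in H_i$ with $u_r(x)=1$. The map $M\tilde x=(u_r\otimes\mathrm{id})\Gamma_h(x\otimes\tilde x)$ satisfies $v_t\circ M=c_{rt}v_t$ for $t\ne r$. Since $d-1>K-1$, Lemma A.1 shows that $c_{rt}$ does not depend on $t$. Symmetrically, it does not depend on $r$ for fixed $t$.

As $d\ge3$, all $c_{rt}$ equal one number $\gamma\ne0$, which does not involve $h$. The forms $u_r\otimes v_t$ with $r\ne t$ span the dual of $H_i\otimes H_i$, so $\Gamma_h=\gamma I$.

Now (A.5) gives $B_{rt}=\gamma B^\circ_{rt}$ on $H_k$ for $r\ne t$. Equation (A.6), for the $d$ consecutive values of $h$, gives the same for $r=t$. Using (A.3),
$$B'(w)=\gamma^{-1}V_kB(w)U_k,\qquad w\in H_k.\tag{A.7}$$

**Step 3. Products within a study.** By (3.1), $B(w)$ preserves $v(H_k)$ for $w\in H_k$. For the same reason, $B'(w)$ preserves $V_kv(H_k)$. Hence (A.7) yields
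$$B(w)U_kV_k\,v(H_k)\subset v(H_k).$$

Take $w=1\{\sigma_k\ne0\}-p_k$. Then $B(w)$ is invertible. Indeed, $B(w)v(\xi)=0$ means that $w\xi$ is a constant $c$, so
$$0=\pi\xi=c\Big(\frac{p_k}{1-p_k}-\frac{1-p_k}{p_k}\Big),$$
and $p_k\ne1/2$ forces $c=0$. It follows that the diagonal matrix $U_kV_k$ preserves $v(H_k)$. Lemma A.1, applied to $v^{-1}U_kV_kv$ on $H_k$, shows that $U_kV_k$ is scalar.

Together with (A.3), this makes every $V_i$ proportional to $V_1$, and every $U_i$ proportional to $V_1^{-1}$. Replace $Q'$ by $Q'\mathrm{diag}(1,V_1)$. Then $U_i$ and $V_i$ become scalars, still with $U_iV_k=1$ for $i\ne k$, and
$$Q'^{-1}\mathrm{diag}(C_ix)Q'=\begin{pmatrix}0&U_iu(x)\\ V_iv(x)&c_iB(x)\end{pmatrix},\qquad x\in H_i,\tag{A.8}$$
for some scalars $c_i\ne0$.

**Step 4. Products between studies.** Take nonzero $x\in H_i$ and $w\in H_k$, with $i\ne k$. Since $\mathrm{diag}(x)$ and $\mathrm{diag}(w)$ commute,
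$$B(x)v(w)=B(w)v(x),\qquad B(x)B(w)-B(w)B(x)=v(w)u(x)-v(x)u(w).$$
The vector in the first identity is nonzero by (3.1), because $xw$ is not constant. The matrix in the second is nonzero, because $v(x),v(w)$ are independent and $u(x)\ne0$.

The matrices (A.8) also commute. Comparing the same two blocks gives
$$c_iV_k=c_kV_i,\qquad c_ic_k=1.$$
Thus $V_i/c_i$ does not depend on $i$. Multiplying the last $d$ columns of $Q'$ by this number makes $V_i=c_i$. Then $U_i=1/c_k=c_i$ as well. With $P=Q'Q^{-1}$, we obtain
$$\mathrm{diag}(C_ix)=c_iP\,\mathrm{diag}(x)P^{-1}\quad(x\in H_i),$$
$$A'=PAP^{-1},\qquad \pi'=\pi P^{-1},\qquad P\mathbf 1=\mathbf 1.$$

Conjugation by $P$ is therefore an automorphism of the algebra of diagonal matrices depending only on $\sigma_i$. It permutes the minimal idempotents $\mathrm{diag}(1\{\sigma_i=a\})$ by some permutation $\tau_i$. Multiplying these idempotents over $i$ shows that $P$ sends the coordinate vector of $\sigma$ to a multiple of that of $\tau\sigma$. The multiples equal $1$, since $P\mathbf 1=\mathbf 1$. This proves the claims about $\pi'$ and $A'$, and gives $(C_ix)(\tau_ia)=c_ix(a)$ for $x\in H_i$.

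**Step 5. The null level.** The constraint $(C_ix)(0)=x(0)$ becomes $x(0)=c_ix(\tau_i^{-1}0)$ for all $x\in H_i$. If $\tau_i0=0$, this forces $c_i=1$.

Suppose $\tau_i0\ne0$. For $K\ge3$, some $x\in H_i$ equals $1$ at $0$ and vanishes at $\tau_i^{-1}0$, a contradiction. For $K=2$, we get $c_i=-p_i/(1-p_i)<0$. Then $c_k=1/c_i<0$ for $k\ne i$, so $c_k=-p_k/(1-p_k)$. Now $c_ic_k=1$ gives $p_i+p_k=1$, contrary to (C1).

So every $\tau_i$ fixes $0$, and $c_i=U_i=V_i=1$. By (A.7), $\gamma=1$. Finally, the moment with $w=1$ shows that the constant in (A.4) vanishes. ∎

### A.2 Proof of Theorem 3.1

Write $\bar F$ and $\bar F'$ for the conditional means under $\phi^*$ and $\phi'$.

**Step 1. The chain.** By completeness, choose one-site functions $f_{i,x}$, linear in $x$, with $\bar f_{i,x}=x$ and $f_{i,1}=1$. For $h\in\mathcal I$, choose functions $F_{ih,z}$ of $(y_{i0},y_{ih})$, linear in $z$, with $\bar F_{ih,z}=z$. Take them to be the $f_{i,x}$ when $z$ depends on one argument. Cylinder functions suffice, since they determine signed measures. Put
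$$C_ix=\bar f'_{i,x},\qquad C_{ih}z=\bar F'_{ih,z}.\tag{A.9}$$
Both models have uniform null laws, so $C\in\mathcal C$. By (2.1), $\Psi(\pi',A',C)=\Psi(\pi,A,\mathrm{id})$. By Proposition A.1, we may relabel so that $(\pi',A')=(\pi,A)$ and $C=\mathrm{id}$.

**Step 2. Parts (a) and (b).** Let $F$ be a bounded function of $y_{i,S}$ with $S\subset[0,\infty)$ finite, and put
$$\xi(\sigma)=\mathbb E\{(\bar F-\bar F')(\theta_{i,S})\mid s_0=\sigma\}.$$
For $k\ne i$, the two models agree on $\mathbb E\{f_{k,w}(y_{k,-l})F\}$. By (2.1) and the Markov property, $\pi\,\mathrm{diag}(w)A^l\xi=0$ for $0\le l<d$. Lemma A.2 gives $\xi=0$.

Taking $S=\{0\}$ shows that the $\nu_{ia}$ agree, which completes (a). In either model, the definition of $\mathcal M^+$ gives
$$\mathbb E\Big\{F(y_{1,S})\prod_{k\ge2}g_k(y_{k0})\,\Big|\,s_0=\sigma\Big\}=\mathbb E\{F\mid s_0=\sigma\}\prod_{k\ge2}\bar g_k(\sigma_k).$$
The right sides agree, which proves (b).

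**Step 3. Part (c).** We show that $\bar F=\bar F'$ for every study $i$ and every bounded $F$ of $y_{i,S}$, whenever $S=\{j_1<\dots<j_e\}$ has consecutive gaps at most $d$. We use induction on $e$, for all studies simultaneously. The case $e=1$ is (a).

Let $e\ge2$, put $z=\bar F-\bar F'$, and fix $k\ne i$. For $0\le l<d$, the set
$$T_l=\{j_1-l\}\cup\{j_t+1:1\le t\le e-2\}$$
has $e-1$ elements and gaps at most $d$. By completeness and the induction hypothesis, every function of $\theta_{k,T_l}$ equals $\bar G=\bar G'$ for some $G$. By (2.1), $z(\theta_{i,S})$ is therefore orthogonal to every function of $\theta_{k,T_l}$.

Apply this to $w(\theta_{k,j_1-l})\prod_t1\{\theta_{k,j_t+1}=b_t\}$. Lemma A.2 yields (A.1), and Lemma A.3 yields $z=0$.

Thus the conditional laws of each study agree on all intervals. In $\mathcal M$ the studies are independent given the chain, so the laws of $(s,y)$ agree. ∎

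### A.3 Proof of Proposition 3.1

Let $\mathbb A$ be the complex affine space of $N\times N$ matrices with unit row sums, of dimension $Nd$. A nonzero polynomial on $\mathbb A$ vanishes on a Lebesgue null set of its real points. Matrices with a repeated eigenvalue form a proper algebraic subset, and we discard them.

**Conditions (C1) and (C2).** The pairs $(Q,\lambda)$, with $Q$ invertible and column $0$ equal to $\mathbf 1$, form an irreducible variety of dimension $Nd+d$. Use the basis $1\{\sigma_i=a\}-\pi(\sigma_i=a)$, $a\ge1$, of $H_i$. Apart from positivity, each way for (C1) or (C2) to fail is then an algebraic equation on this variety. Its solution set is invariant under rescaling the last $d$ columns of $Q$.

None of these equations holds identically. The eigenvalues are free. We may fix a positive $\pi$ with all $p_i+p_k\ne1$, and take any basis of $\{\xi:\pi\xi=0\}$ as the columns $Q_1,\dots,Q_d$. Then $v_r$ is the $r$th coordinate in this basis, and $u_r(x)=\pi(xQ_r)$.

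- If $K-1$ prescribed columns form a real basis of $H_i$, the corresponding $v_r$ are independent on $H_i$. So are the $u_r$, because a Gram matrix is nonsingular.
- For nonzero $x\in H_i$ and $w\in H_k$, $k\ne i$, the functions $w$ and $xw-\pi(xw)$ are independent. Taking them as $Q_t$ and $Q_r$ gives $B_{rt}(x)=1$.

The exceptional pairs therefore have dimension less than $Nd+d$. The map $(Q,\lambda)\mapsto A$ is constant on the $d$-dimensional rescaling orbits, so their image has dimension less than $Nd$.

**Condition (C3).** The entries of each square submatrix in (C3) vary freely on $\mathbb A$, so its determinant is a nonzero polynomial. For $h=1$, the rank condition plainly holds on a nonempty Zariski open set. The map $A\mapsto A^h$ has derivative $h\cdot\mathrm{id}$ at the identity matrix, so its image is Zariski dense in $\mathbb A$. This gives the same conclusion for every $h$.

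**Condition (C4).** The invertible members of $\mathcal C$ form a group that is open in $\mathcal C$. For such a $C^\circ$, the collection $\Psi(A,CC^\circ)$ is obtained from $\Psi(A,C)$ by an invertible linear substitution in $(z,w)$. This has two consequences.

- The rank of the derivative of $\Psi$ at $(A,C^\circ)$ equals its rank at $(A,\mathrm{id})$.
- By Proposition A.1, $\Psi$ is finite-to-one on the pairs with $C$ invertible and $A$ satisfying (C1) and (C2).

The latter pairs contain a nonempty open set. By the constant rank theorem, the derivative is injective at a point of maximal rank in that set. Hence (C4) holds for some $A$. The entries of the derivative at $(A,\mathrm{id})$ are rational in $A$, so (C4) fails only on a proper algebraic subset. ∎

### A.4 Proof of Theorem 3.2

Summable mixing gives $\operatorname{Var}\widehat P(E_\kappa)\le c\kappa/m$ for $\kappa\le m/2$. The criterion defining $\widehat\phi$, evaluated at $\phi^*$, therefore has expectation $O(m^{-1/2})$. By the triangle inequality,
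$$\sum_\kappa2^{-\kappa}\big|P_{\widehat\phi}(E_\kappa)-P_{\phi^*}(E_\kappa)\big|=O_P(m^{-1/2}).$$

Define $\widehat C$ by (A.9) with $\phi'=\widehat\phi$. The test functions are fixed cylinder functions. Hence $(\widehat\pi,\widehat A,\widehat C)$ lies in a fixed compact set, and
$$\Psi(\widehat\pi,\widehat A,\widehat C)-\Psi(\pi,A,\mathrm{id})=O_P(m^{-1/2}).$$
By Proposition A.1 and compactness, $(\widehat\pi,\widehat A,\widehat C)\to(\pi,A,\mathrm{id})$ in probability after relabelling. By (C4), $\Psi$ has a Lipschitz left inverse near this point, so the error is $O_P(m^{-1/2})$.

Finally, let $\xi(\sigma)=\int f\,d(\widehat\nu_{i\sigma_i}-\nu_{i\sigma_i})$. Comparing the moments $\mathbb E\{f_{k,w}(y_{k,-l})f(y_{i0})\}$ in the two models gives $\pi\,\mathrm{diag}(w)A^l\xi=O_P(m^{-1/2})$. This linear system is injective by Lemma A.2, so $\xi=O_P(m^{-1/2})$. ∎

### A.5 Proof of Theorem 3.3

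**Step 1. FDR control.** If $\eta\ge q$, nothing is rejected. Otherwise, Markov's inequality gives $\mathbb P(\Delta>\eta)\le\eta$. On $\{\Delta\le\eta\}$ we have $\phi^*\in\mathcal D$. If a rule $\psi$ is selected on this event, then $R=|J|\widehat P(\psi)$ and
$$\mathbb E(V\mid s,y)=|J|\widehat P^0(\psi)\le|J|\{P^0_{\phi^*}(\psi)+\eta\}\le(q-\eta)R.\tag{A.10}$$
Hence $\mathrm{FDR}\le(q-\eta)+\eta=q$.

**Step 2. A nearly optimal cylinder rule.** Write $T=T_{\mathcal G}$. If $\operatorname{ess\,inf}T>q$, then $\Pi(q;\mathcal G)=0$ and there is nothing to prove. Otherwise $\mathbb P(T<q)>0$.

Let $\psi$ be feasible in the definition of $\Pi$. Since $\mathbb ET>q$, a convex combination $\psi_1\ge\psi$ of $\psi$ and $1$ satisfies $\mathbb E[\psi_1(T-q)]=0$. Therefore
$$\mathbb E[\psi(1-T)]\le\mathbb E[\psi_1(1-T)]=(1-q)\mathbb E\psi_1.$$
Mixing $\psi_1$ with a small multiple of $1\{T<q\}$ makes the constraint strict. We then approximate in $L^1$ by conditional expectations given finitely many digits. For every $\epsilon>0$, this produces a $\mathcal G$-measurable cylinder function $\psi_0$ with values in $[0,1]$ such that
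$$P^0_{\phi^*}(\psi_0)<q\,\mathbb E\psi_0,\qquad(1-q)\mathbb E\psi_0\ge\Pi(q;\mathcal G)-\epsilon.\tag{A.11}$$
For large $m$, it is a function on $\mathcal X_L$.

**Step 3. The confidence set costs nothing in the limit.** Let $\phi_m\in\mathfrak M$ be any sequence with $\|P_{\phi_m}-P_{\phi^*}\|_1\le2\eta$ on $\mathcal X_{L_m}$. Every limit point lies in $\mathfrak M$ and gives the $p$-values the same law as $\phi^*$. The set $\mathcal S_0$ is invariant under permutations of nonzero levels. So Theorem 3.1(c), or 3.1(b) for $\mathcal M^+$, shows that every limit point has the same value of $P^0(\psi_0)$ as $\phi^*$. By compactness,
$$\sup_{\phi\in\mathcal D}P^0_\phi(\psi_0)\le P^0_{\phi^*}(\psi_0)+o(1)\quad\text{on }\{\Delta\le\eta\},$$
with a deterministic $o(1)$.

**Step 4. Power.** Round $\psi_0$ down so that every $m_x\psi_0(x)$ is an integer. This increases no $P^0_\phi(\psi_0)$, and lowers $\widehat P(\psi_0)$ by at most $|\mathcal X_L|/|J|=o(1)$. By (A.11) and Step 3, the rounded rule is admissible on $\{\Delta\le\eta\}$ for all large $m$.

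On that event, $R\ge|J|\{\mathbb E\psi_0-o(1)\}$, and (A.10) gives $\mathbb E(R-V\mid s,y)\ge(1-q)R$. Since $|J|/m\to1$ and $\eta\to0$,
$$\liminf_m\mathbb E(R-V)/m\ge\Pi(q;\mathcal G)-\epsilon.$$
Letting $\epsilon\to0$ completes the proof. ∎

### A.6 Proof of Theorem 3.4

Let $\theta_1$ be the given chain, let $\zeta_j$ be independent Bernoulli$(p)$ variables, and let $\omega_j$ be independent uniform variables. Take the three sequences to be independent, and put
$$y_{1j}=\begin{cases}p\,\omega_j,&\theta_{1j}=1\text{ or }\zeta_j=1,\\ p+(1-p)\omega_j,&\text{otherwise.}\end{cases}$$
The other studies are independent copies of $(\theta_1,y_1)$.

In $\phi$, the hidden sequence of study 1 is $\theta_1$, and $(\zeta,\omega)$ is noise. In $\phi'$, the hidden sequence is $\zeta$, and $(\theta_1,\omega)$ is noise. In both models, null $p$-values are uniform on $[0,1]$ and non-null $p$-values are uniform on $[0,p]$. Both are geometrically mixing, and both are complete by Lemma 2.1(4). This gives (a).

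Let $V$ and $V'$ count false rejections under the two readings. A rejected feature is counted in at least one of them unless $\theta_{1j}=\zeta_j=1$. When $\theta_{1j}=1$, the data do not involve $\zeta_j$, so $\mathbb P(\theta_{1j}=\zeta_j=1\mid y)\le p$. Given the data and the procedure's randomization, $V+V'$ therefore has mean at least $(1-p)R$. Dividing by $R\vee1$ and taking expectations proves (b).

For (c), fix $L$ with $np^{2L+1}<qp^n$. Let $\psi$ indicate that $y_{ij}\le p$ for all $i$ and all $|j|\le L$. As the switching probabilities tend to zero, each chain is constant on this window with probability tending to one. The true discovery mass of $\psi$ then tends to $p^n$, and its false discovery mass has limit superior at most $np^{2L+1}$. So $\psi$ is eventually feasible. Since $\Pi\le p^n$ always, (c) follows. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 2.1

In case 1, tensor products of linearly independent families are linearly independent.

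In case 2, pass to $z$-scores, and let $\mu_a$ be the mean shift of pattern $a$. A linear relation gives
$$\Big(\sum_ac_ae^{\mathrm i\langle t,\mu_a\rangle}\Big)\,\mathbb Ee^{\mathrm i\langle t,\varepsilon_{i,S}\rangle}=0.$$
The second factor is nonzero near $t=0$. The first is analytic, so it vanishes identically, and $c=0$.

In case 3, attach independent fair signs to the absolute $z$-scores. The law of pattern $a$ becomes a finite mixture of nonsingular Gaussian laws, whose means are the sign changes of $\mu_a$. Different patterns use disjoint sets of means. Distinct nonsingular Gaussian laws are linearly independent (Yakowitz and Spragins, 1968), which proves the claim.

In case 4, take $F=\prod_{j\in T}y_{ij}$ for $T\subset S$. Then $\bar F$ is a multilinear polynomial in $(a_j)_{j\in T}$, with leading coefficient
$$\mathbb E\prod_{j\in T}\{W_{ij}(1)-W_{ij}(0)\}\ne0.$$
By triangularity, these polynomials span all functions on $\{0,1\}^S$. ∎

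### B.2 Proof of Lemma A.1

Any $\dim H+1$ of the forms satisfy a relation $\sum_ra_r\ell_r=0$. It is unique up to scale and has no zero coefficient. Composing with $M$ gives $\sum_ra_rc_r\ell_r=0$, so the $c_r$ involved are equal. Any two indices lie in such a subfamily. ∎

### B.3 Proof of Lemma A.2

Taking $w=1$ gives $\pi\xi=0$. By (C2), choose $w\in H_k$ with all $u_r(w)\ne0$. Then $\sum_ru_r(w)v_r(\xi)\lambda_r^l=0$ for $0\le l<d$. The eigenvalues are distinct, so $v(\xi)=0$ and $\xi=0$. ∎

### B.4 Proof of Lemma A.3

We use induction on $e$, and put $h=j_2-j_1$. For $e=2$, (A.1) says that
$$\sum_b\mathbb P(\theta_{ih}=b\mid s_0=\sigma)\,z(\sigma_i,b)=0\quad\text{for all }\sigma.$$
The rank condition in (C3) gives $z=0$.

For $e>2$, fix $a$ and $b_2,\dots,b_{e-2}$, and put
$$\xi(\sigma)=\mathbb E\Big[z(a,\theta_{ij_2},\dots,\theta_{ij_e})\prod_{t=2}^{e-2}1\{\theta_{k,j_t+1}=b_t\}\ \Big|\ s_{j_2}=\sigma\Big].$$
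By the Markov property, (A.1) becomes
$$\sum_{\sigma':\,\sigma'_k=b_1}A(\sigma,\sigma')\,(A^{h-1}\xi)(\sigma')=0\qquad\text{for all }b_1\text{ and all }\sigma\text{ with }\sigma_i=a.$$
The submatrices in (C3) are nonsingular, so $A^{h-1}\xi=0$. Since $A$ is invertible by (C1), $\xi=0$. This is (A.1) for $z(a,\cdot)$ on $\{j_2,\dots,j_e\}$. The induction hypothesis gives $z(a,\cdot)=0$ for every $a$. ∎
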